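\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Back-haul Rate of Distributed Dynamic Beam-forming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many bits the base stations of a multi-cell network must exchange in order to follow the minimum power down-link beam-formers over a dynamic channel. The channel moves by at most $\delta$ per slot, all quality of service constraints must hold in every slot, and the power may exceed its minimum by at most $\eta$. For a base station with $N$ antennas that serves $U$ users and interferes with $L$ others, let $d=[L+1-N^2+([N-U]^+)^2]^+$. We show that, away from a null set of channels, $d\log^+(\delta/\eta)+(U+L-d)\log^+(\delta/\sqrt{\eta})$ bits per slot from this base station are necessary and sufficient. The two bounds differ by an additive constant when $\eta$ is at least a fixed power of $\delta$, and by a lower order term otherwise. The converse covers all interactive algorithms, under a mild condition on the cell loads when $\eta<\delta^2$. We then show that the power lost to back-haul delay is quadratic in the channel variation if $d=0$ at every base station, and linear otherwise. For $B$ mutually interfering cells with $U\le N$ the threshold is $2N\ge B+U$, whereas zero forcing requires $N\ge BU$.
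\end{abstract}

\begin{IEEEkeywords}
Back-haul, communication complexity, coordinated beam-forming, decentralized optimization, dynamic optimization, multi-cell wireless networks
\end{IEEEkeywords}

\section{Introduction}

Base stations that coordinate their beam-formers can meet prescribed signal to interference and noise ratios (SINRs) with less power than base stations that act alone. When all channel state information (CSI) is available in one place, the optimal beam-formers follow from conic programming or from up-link down-link duality \cite{Rashid,Wiesel,Dahrouj}. In a cellular network each base station observes only its own channels, and anything else it needs must cross a back-haul link.

Distributed solutions based on dual decomposition \cite{Tolli}, primal decomposition \cite{Pennanen} and the alternating direction method of multipliers (ADMM) \cite{Shen} exchange interference levels and prices in place of CSI. Maros and Jald\'en \cite{MJ} argue that such methods should be judged by their total signaling, and that their advantage may lie in following a slowly varying channel at little cost. They prove that one ADMM iteration per channel change keeps the beam-formers near the optimum if the changes are small enough. Their messages are real numbers, and their SINR targets are met only approximately. As they point out, the usual projection step that restores the targets may be infeasible.

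This leaves open how much signaling the task itself requires, whichever algorithm is used. We answer that question for exact SINR targets. Each base station contributes a signal or interference power to every user it reaches. When its channels change, it can restore most combinations of these contributions by adjusting its own beam-formers. A certain number $d$ of combinations cannot be restored locally. If the excess power is to be at most $\eta$, these $d$ numbers must be reported with precision $\eta$, while the rest of the information is needed only with precision $\sqrt\eta$. We compute $d$ in closed form and show that the resulting bit count is both achievable and necessary. The number $d$ can vanish with far fewer antennas than zero forcing needs: with $N$ users per cell, $N$ antennas suffice in a network of $N^2$ users.

Earlier work has reduced the signaling for this problem through large system approximations \cite{Lakshmi,Asghari}. In \cite{Asghari} fixed interference budgets guarantee the SINR targets provided that the local problems are feasible. For general linear coupling constraints, \cite{Liu} obtains feasible iterates by assuming that each agent's constraint matrix has full row rank. The condition $d=0$ determines when the analogous property holds in beam-forming. Scaling laws for quantized or delayed CSI are known when the criterion is the multiplexing gain at high signal to noise ratio \cite{Jindal,deKerret,Yi}. We are not aware of an earlier converse for SINR constrained multi-cell beam-forming that applies to arbitrary interactive algorithms.

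The bit complexity of distributed convex optimization was introduced by Tsitsiklis and Luo \cite{TL}. Bounds that match up to constant factors are known for sums of quadratics \cite{AK}, and sharp rates are known for quantized gradient methods with a single worker \cite{LKH}. These results concern a common decision variable without private coupling constraints. From this literature we take the counting argument for the converse \cite{TL} and the use of quantizers with shrinking range \cite{TL,Magnusson,LKH}. The idea that an efficient protocol must reveal supporting prices is due to the economics literature, see \cite{NS}. Our computation of $d$ is a generic rank argument in the spirit of those used for interference alignment \cite{BCT}. Here the rank is needed at the optimal beam-formers, which are not generic points.

Some limitations should be stated at the outset. As in \cite{MJ}, the channels stay in a compact set of feasible channels and move slowly. We also exclude a set of measure zero. The additive constants depend on the compact set and on the network, and we do not estimate them. A bit is counted once, at the base station that sends it, and is heard by all.

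Section~\ref{sec:problem} describes the model and states the results. Section~\ref{sec:tracking} proves them under three rank assumptions, and Section~\ref{sec:rank} shows that these assumptions hold for almost every feasible channel. Section~\ref{sec:examples} evaluates the rates for some networks and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

The network has $B\ge2$ base stations and $K$ single antenna users. Base station $b$ has $N_b$ antennas and serves a set $\mc U(b)$ of $U_b\ge1$ users. Each user $k$ has one serving base station $b(k)$. Base station $b$ also reaches a set $\mc L(b)$ of $L_b$ users in other cells. We write $\mc K(b)=\mc U(b)\cup\mc L(b)$ and $K_b=U_b+L_b$, and assume that every user is reached by some base station other than its own. The channels $\mb h_{bj}\in\mathbb C^{N_b}$, $j\in\mc K(b)$, form the columns of $\bH_b$, and $\mb h_{bj}=\mb 0$ for $j\notin\mc K(b)$. The model of \cite{MJ} is the case $N_b=N_T$ and $K_b=K$.

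Let $\bH=(\bH_b)_b$. Let $\bW_b$ contain the beam-formers $\mb w_k$, $k\in\mc U(b)$, and let $\bW=(\bW_b)_b$. Given targets $\gamma_k>0$ and noise powers $\sigma_k^2>0$, the minimum power is
\begin{subequations}\label{eq:problem}
\begin{align}
P^\star(\bH)\triangleq{}&\min_{\bW}\ \|\bW\|^2\\
\text{s.t. }&\frac{|\mb h_{b(k)k}^H\mb w_k|^2}{\sum_{i\ne k}|\mb h_{b(i)k}^H\mb w_i|^2+\sigma_k^2}\ge\gamma_k\quad\forall k.\label{eq:sinr}
\end{align}
\end{subequations}
Here $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $\mc F$ be the set of channels for which \eqref{eq:problem} is feasible. We call $\bW$ \emph{$\eta$-optimal} for $\bH$ if it satisfies \eqref{eq:sinr} and $\|\bW\|^2\le P^\star(\bH)+\eta$.

The channel in slot $i$ is $\bH^{[i]}$, and $\bH^{[0]}$ is known to all. In slot $i$, base station $b$ learns $\bH_b^{[i]}$. The base stations then broadcast bits in any number of rounds. Each bit may be any function of what its sender has observed so far, and the bits already sent determine who speaks next and when the exchange ends. Finally each base station selects its own $\bW_b^{[i]}$.

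\begin{definition}
An algorithm \emph{$(\delta,\eta)$-tracks} on a set $\mc H$ with rates $R_1,\dots,R_B$ if the following holds for every sequence in $\mc H$ with $\|\bH^{[i]}-\bH^{[i-1]}\|\le\delta$. In every slot, base station $b$ sends at most $R_b$ bits and $\bW^{[i]}$ is $\eta$-optimal for $\bH^{[i]}$.
\end{definition}

Logarithms are in base two, $[t]^+=\max\{t,0\}$ and $\log^+t=[\log t]^+$. Define
\begin{equation}\label{eq:d}
D_b\triangleq N_b^2-([N_b-U_b]^+)^2,\quad d_b\triangleq[L_b+1-D_b]^+
\end{equation}
and
\begin{equation}\label{eq:rate}
R_b^\star(\delta,\eta)\triangleq d_b\log^+\frac{\delta}{\eta}+(K_b-d_b)\log^+\frac{\delta}{\sqrt\eta}.
\end{equation}
The interference caused in other cells depends on $\bW_b$ only through $\bW_b\bW_b^H$, which has $D_b$ real degrees of freedom. It will turn out that, at the optimum, the constraints of the cell's own users take up one of them. Thus $d_b$ counts the interference levels that base station $b$ cannot control.

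\begin{definition}
Cell $b$ is \emph{covered} if each of its users can be assigned to another base station that reaches it, in such a way that base station $m$ receives fewer than $D_m$ of these users.
\end{definition}

If all base stations have $N_T\ge2$ antennas and serve at most $N_T$ users, then every cell is covered, since $D_m\ge2N_T-1>N_T$. Every cell is also covered if all $d_m=0$, since then $L_m<D_m$. We can now state the main result.

\begin{theorem}\label{thm:main}
There is an open set $\mc G\subset\mc F$, with $\mc F\setminus\mc G$ of Lebesgue measure zero, that has the following property. For every compact $\mc H\subset\mc G$ with non-empty interior there are $c_0,C>0$ such that, for all $\delta,\eta\in(0,c_0]$ and with $\ell=\log^+(\delta/\eta)$:
\begin{itemize}
\item[(a)] Some algorithm $(\delta,\eta)$-tracks on $\mc H$ with
\begin{equation}\label{eq:upper}
R_b\le R_b^\star(\delta,\eta)+C+C\min\Big\{\frac{\ell}{\log(1/\delta)},\sqrt\ell\Big\}
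\end{equation}
for all $b$. If $\eta\ge C\delta^2$, one simultaneous exchange per slot suffices.
\item[(b)] If $\eta\ge\delta^2$ or cell $b$ is covered, every algorithm that $(\delta,\eta)$-tracks on $\mc H$ has
\begin{equation}\label{eq:lower}
R_b\ge R_b^\star(\delta,\eta)-C,
\end{equation}
regardless of the rates of the other base stations.
\end{itemize}
\end{theorem}

For covered cells, the rate region is therefore known up to an additive constant whenever $\eta$ is at least a fixed power of $\delta$. For fixed $\delta$ and $\eta\to0$, the least rate is
\begin{equation}\label{eq:static}
\frac{K_b+d_b}{2}\log\frac1\eta+O\Big(\sqrt{\log(1/\eta)}\Big).
\end{equation}
The second result concerns a back-haul that is too slow to be used within a slot.

\begin{theorem}\label{thm:delay}
Let $\mc H$ be as in Theorem~\ref{thm:main}, and suppose that bits sent in slot $i$ arrive in slot $i+T$, where $T\ge1$. Let $\eta_T(\delta)$ be the infimum of the $\eta$ for which $(\delta,\eta)$-tracking is possible with unlimited rates. For all sufficiently small $T\delta$,
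\begin{equation}
\eta_T(\delta)=\begin{cases}\Theta(T^2\delta^2)&\text{if }L_b<D_b\text{ for all }b,\\ \Theta(T\delta)&\text{otherwise,}\end{cases}
\end{equation}
with constants independent of $T$ and $\delta$. Both orders are attained by sending $O(1)$ bits once every $T$ slots.
\end{theorem}

\section{Tracking with limited back-haul}\label{sec:tracking}

This section proves both theorems under a set of rank assumptions. To state them we first separate the contributions of the base stations to the constraints. Complex spaces are regarded as real spaces when we differentiate.

Let $\beta_k=\gamma_k/(1+\gamma_k)$ and $\bsig=(\sigma_k^2)_k$. Define $\mb x_b(\bW_b,\bH_b)\in\R^K$ by
\begin{equation}
x_{bj}\triangleq\begin{cases}\beta_j^{-1}|\mb h_{bj}^H\mb w_j|^2-\|\mb h_{bj}^H\bW_b\|^2,&j\in\mc U(b),\\-\|\mb h_{bj}^H\bW_b\|^2,&j\notin\mc U(b).\end{cases}
\end{equation}
This vector lies in the coordinate subspace $\R^{\mc K(b)}$, and \eqref{eq:sinr} is equivalent to $\mb x\triangleq\sum_b\mb x_b\ge\bsig$. For $\bl\in\R^K$ and $b=b(k)$ let
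\begin{align}
\mb A_b(\bl)&\triangleq\mb I+\textstyle\sum_j\lambda_j\mb h_{bj}\mb h_{bj}^H,\\
\mb Z_k(\bl)&\triangleq\mb A_b(\bl)-\beta_k^{-1}\lambda_k\mb h_{bk}\mb h_{bk}^H .
\end{align}
Expanding both sides shows that, for all $\bmu\in\R^K$,
\begin{equation}\label{eq:quad}
\bmu^T\mb x_b=\sum_{k\in\mc U(b)}\mb w_k^H\big(\mb I-\mb Z_k(\bmu)\big)\mb w_k .
\end{equation}
For $\bl\ge\mb 0$ and $b=b(k)$ we also set
\begin{align}
\mb v_k&\triangleq\mb A_b^{-1}\mb h_{bk},\qquad \phi_k\triangleq\lambda_k\mb h_{bk}^H\mb v_k-\beta_k,\\
M_{jk}&\triangleq\big(\beta_k^{-1}1_{\{j=k\}}-1\big)|\mb h_{bj}^H\mb v_k|^2 .
\end{align}
The beam-formers $\sqrt{p_k}\mb v_k$ give $\mb x=\mb M\mb p$. Note that $\mb v_k$, $\phi_k$ and column $k$ of $\mb M$ depend only on $\bl$ and $\bH_{b(k)}$.

The next lemma collects standard facts on up-link down-link duality \cite{Rashid,Wiesel,Dahrouj}. A proof is included in Appendix~\ref{app:duality}.

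\begin{lemma}\label{lem:duality}
The set $\mc F$ is open. For $\bH\in\mc F$, the equations $\phi_1=\dots=\phi_K=0$ have a unique positive solution $\bl^\star$, which is a smooth function of $\bH$. At $\bl^\star$ the following hold.
\begin{enumerate}
\item The null space of $\mb Z_k$ is spanned by $\mb v_k$, and its other eigenvalues are at least one.
\item All principal submatrices of $\mb M$ are invertible, and $\mb p^\star=\mb M^{-1}\bsig$ is positive.
\item The beam-formers $\mb w_k^\star=\sqrt{p_k^\star}\mb v_k$ are optimal, and every $\bW$ satisfies
\begin{equation}\label{eq:gap}
\|\bW\|^2-P^\star=\sum_k\mb w_k^H\mb Z_k\mb w_k+\bl^{\star T}(\mb x-\bsig).
\end{equation}
\end{enumerate}
\end{lemma}

Identity \eqref{eq:gap} charges an error in the beam-formers quadratically and a slack in the constraints linearly. This is the source of the two precisions in \eqref{eq:rate}, and is made precise by the following lemma, proven in Appendix~\ref{app:growth}.

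\begin{lemma}\label{lem:growth}
Uniformly over $\bH$ in a compact subset of $\mc F$ and $\eta\le1$:
\begin{itemize}
\item[(a)] If $\bW$ is $\eta$-optimal, then $\mb x-\bsig=O(\eta)$, and $\bW-\bW^\star=O(\sqrt\eta)$ after a phase rotation of each $\mb w_k$.
\item[(b)] For every $\bW$, $\|\bW\|^2-P^\star=O(\|\bW-\bW^\star\|^2+\|\mb x-\bsig\|)$.
\end{itemize}
\end{lemma}

We next describe the optimum by equations that can be evaluated locally. Let $\mb s=(s_{bj})_{b,\,j\in\mc L(b)}$ be a vector of interference budgets, with $s_{bj}=0$ for $j\notin\mc L(b)$. It prescribes the contribution $\mb y_b(\mb s)\in\R^{\mc K(b)}$, where
\begin{equation}
y_{bj}(\mb s)\triangleq\begin{cases}\sigma_j^2+\sum_{m\ne b}s_{mj},&j\in\mc U(b),\\-s_{bj},&j\notin\mc U(b).\end{cases}
\end{equation}
For any budgets, $\sum_b\mb y_b(\mb s)=\bsig$. Given $\mb z=(\bl,\mb s)$, let $\tilde\bW_b(\mb z,\bH_b)$ have columns $\sqrt{p_k}\mb v_k$, where the powers solve $\sum_{k\in\mc U(b)}M_{jk}p_k=y_{bj}(\mb s)$ for $j\in\mc U(b)$. Let the residual $\mb e_b(\mb z,\bH_b)\in\R^{K_b}$ have entries
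\begin{equation}\label{eq:residual}
e_{bj}\triangleq\begin{cases}\phi_j(\bl,\bH_b),&j\in\mc U(b),\\ s_{bj}+x_{bj}(\tilde\bW_b,\bH_b),&j\in\mc L(b).\end{cases}
\end{equation}
Write $\mb x_b^\star(\bH)=\mb x_b(\bW_b^\star,\bH_b)$, $s_{bj}^\star=-x_{bj}^\star$ for $j\in\mc L(b)$, and $\mb z^\star=(\bl^\star,\mb s^\star)$. By Lemma~\ref{lem:duality}, $\tilde\bW_b$ and $\mb e=(\mb e_b)_b$ are smooth near $(\mb z^\star(\bH),\bH)$. At that point $\tilde\bW_b=\bW_b^\star$, $\mb y_b=\mb x_b^\star$ and $\mb e=\mb 0$.

The square matrix $\mb Q(\bH)\triangleq\partial\mb e/\partial\mb z$, evaluated at $\mb z^\star(\bH)$, is invertible. To see this, let $(\dot\bl,\dot{\mb s})$ be in its null space. The $\phi_k$ do not depend on $\mb s$ and have an invertible Jacobian in $\bl$ (Appendix~\ref{app:duality}), so $\dot\bl=\mb 0$. Let $\dot{\mb p}$ be the induced change in the local powers. The remaining equations give $\dot s_{bj}=-\sum_{k\in\mc U(b)}M_{jk}\dot p_k$. Substituting this in the equations for the powers gives $\mb M\dot{\mb p}=\mb 0$. Hence $\dot{\mb p}=\mb 0$ and $\dot{\mb s}=\mb 0$.

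Finally, let $\mb J_b(\bH)$ be the derivative of $\mb x_b$ with respect to $\bW_b$ at $\bW_b^\star(\bH)$. Let $\mc N_b(\bH)$ be the orthogonal complement of its range within $\R^{\mc K(b)}$. The ranges of $\mb J_1,\dots,\mb J_B$ together span $\R^K$, since scaling the beam-formers produces the columns of $\mb M$. We assume that $\mc G\subset\mc F$ is an open set of full measure on which, for all $b$:
\begin{itemize}
\item[(A1)] $\mc N_b$ has dimension $d_b$.
\item[(A2)] $s_{bj}^\star>0$ for all $j\in\mc L(b)$, and $\partial\mb z^\star/\partial\bH_b$ has rank $K_b$.
\item[(A3)] If cell $b$ is covered, the ranges of $\mb J_m$, $m\ne b$, together span $\R^K$.
\end{itemize}
Such a set is constructed in Section~\ref{sec:rank}. In the rest of this section all channels lie in a fixed compact neighborhood of $\mc H$ inside $\mc G$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on this neighborhood and on the network. By (A1), the pseudo-inverse of $\mb J_b$ and the projectors onto its range and onto $\mc N_b$ are smooth in $\bH$.

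The argument has two parts. Lemmas~\ref{lem:quant} and~\ref{lem:slot} construct an algorithm, and Lemma~\ref{lem:volume} bounds the set of channels that any one sequence of messages can serve. We write $|\cdot|_\infty$ for the maximum norm.

\begin{lemma}\label{lem:quant}
Let $\Phi=(\Phi_b)_b$ take values in $\prod_b\R^{n_b}$, and let base station $b$ be able to evaluate $\Phi_b$. Suppose that $\Phi$ is $\kappa$-Lipschitz in $|\cdot|_\infty$ on the cube $|\mb u-\mb u^0|_\infty\le2\alpha$, with $0<\kappa\le1/4$, and has a fixed point with $|\mb u^\star-\mb u^0|_\infty\le\alpha$. Let $\mb u^0$, $\kappa$ and $0<\alpha'<\alpha$ be known to all. Then the base stations can agree on a $\mb u$ with $|\mb u-\mb u^\star|_\infty\le\alpha'$ in
\[
n=\big\lceil\log(\alpha/\alpha')/\log(1/(2\kappa))\big\rceil
\]
simultaneous rounds, in which base station $b$ sends a total of at most $n_b(\log(\alpha/\alpha')+3n)$ bits.
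\end{lemma}

\begin{proof}
Let $\theta=(\alpha'/\alpha)^{1/n}$, so that $\theta\ge2\kappa$. Suppose that a common $\mb u$ satisfies $|\mb u-\mb u^\star|_\infty\le\rho\le\alpha$. Then $|\Phi(\mb u)-\mb u^\star|_\infty\le\theta\rho/2$ and $|\Phi(\mb u)-\mb u|_\infty\le2\rho$. Base station $b$ describes each entry of $\Phi_b(\mb u)-\mb u_b$ with error at most $\theta\rho/2$, which takes $\lceil\log(4/\theta)\rceil\le\log(1/\theta)+3$ bits. Adding these descriptions to $\mb u$ gives a common point within $\theta\rho$ of $\mb u^\star$. Start at $\mb u^0$ and repeat $n$ times.
\end{proof}

\begin{algorithm}[t]
\caption{Beam-forming in one slot}\label{alg:slot}
\begin{algorithmic}[1]
\State Start from common estimates $\hat\bH$ and $\mb z^0$.
\State Refine the prices and budgets $\mb z$ by iterating \eqref{eq:phi1}. Base station $b$ sends $K_b$ quantized numbers per round.\label{step:prices}
\State Each base station cancels locally the part of its deviation from the budgets that lies in the range of $\mb J_b(\hat\bH)$.
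\State Redistribute the remaining deviations by iterating \eqref{eq:phi2}. Base station $b$ sends $d_b$ quantized numbers per round.\label{step:repair}
\State Transmit the corrected beam-formers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:slot}
Let $\bH\in\mc H$ and $0<\eta\le\epsilon\le a\le\Delta$, with $\epsilon^2\le\eta$ and $\Delta$ sufficiently small. Suppose that all base stations know $\hat\bH$ and $\mb z^0$ with $\|\hat\bH-\bH\|\le\Delta$ and $\|\mb z^0-\mb z^\star(\bH)\|\le a$. Then Algorithm~\ref{alg:slot} yields a common $\mb z$ with $\|\mb z-\mb z^\star(\bH)\|\le\epsilon$ and $C\eta$-optimal beam-formers. Base station $b$ sends at most
\begin{equation}\label{eq:slotbits}
K_b\log\frac a\epsilon+d_b\log\frac\epsilon\eta+C+C\frac{\log(a/\eta)}{\log(1/\Delta)}
\end{equation}
bits. If $\epsilon=a$, then one round suffices when $\eta\ge Ca\Delta$, and nothing is sent when all $d_b=0$.
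\end{lemma}

\begin{proof}
If $\epsilon=a$, take $\mb z=\mb z^0$ and skip step~\ref{step:prices}. Otherwise let $\hat{\mb Q}=\mb Q(\hat\bH)$ and
\begin{equation}\label{eq:phi1}
\Phi_b(\mb u)=\mb u_b-\mb e_b(\hat{\mb Q}^{-1}\mb u,\bH_b).
\end{equation}
This map has the fixed point $\hat{\mb Q}\mb z^\star(\bH)$, at distance $O(a)$ from $\mb u^0=\hat{\mb Q}\mb z^0$. On a cube of radius $O(a)$ around $\mb u^0$, the argument $(\hat{\mb Q}^{-1}\mb u,\bH)$ is within $O(\Delta)$ of $(\mb z^\star(\hat\bH),\hat\bH)$. The derivative of $\Phi$ is therefore $O(\Delta)$ there. Lemma~\ref{lem:quant}, with $n_b=K_b$, $\kappa=C\Delta$, $\alpha=Ca$ and $\alpha'=c\epsilon$, gives the required $\mb z=\hat{\mb Q}^{-1}\mb u$.

We now restore feasibility. Let $\hat{\mb J}_b=\mb J_b(\hat\bH)$, let $\bPi_b$ be the orthogonal projector onto its range, and let $\mb S_b=\bPi_b(\sum_m\bPi_m)^{-1}$. The matrices $\mb S_b$ are bounded and sum to $\mb I$. For $\bxi$ in the range of $\bPi_b$, define
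\begin{equation}
\chi_b(\bxi)\triangleq\mb x_b\big(\tilde\bW_b(\mb z,\bH_b)+\hat{\mb J}_b^\dagger\bxi,\bH_b\big)-\mb y_b(\mb s).
\end{equation}
Since $\mb z-\mb z^\star=O(\epsilon)$, we have $\chi_b(\mb 0)=O(\epsilon)$. Since $\hat{\mb J}_b\hat{\mb J}_b^\dagger=\bPi_b$, the derivative of $\chi_b$ is $\bPi_b+O(\Delta+\|\bxi\|)$. By the inverse function theorem, for $\mb q\in\R^K$ with $\|\mb q\|\le c$, the equation
\begin{equation}\label{eq:local}
\bPi_b\chi_b(\bxi)=\mb S_b\mb q
\end{equation}
has a unique solution $\bxi_b(\mb q)$ near the origin. This solution is $O(\epsilon+\|\mb q\|)$, has a bounded derivative, and can be computed by base station $b$ alone. The deviation that remains is
\begin{equation}
\mb r_b(\mb q)\triangleq(\mb I-\bPi_b)\chi_b(\bxi_b(\mb q))\in\mc N_b(\hat\bH).
\end{equation}
It satisfies $\mb r_b(\mb 0)=O(\epsilon)$. Its derivative is $O(\Delta+\|\mb q\|)$, because $(\mb I-\bPi_b)\bPi_b=\mb 0$. If every base station transmits $\tilde\bW_b+\hat{\mb J}_b^\dagger\bxi_b(\mb q)$, then
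\begin{equation}\label{eq:total}
\mb x=\bsig+\mb q+\textstyle\sum_b\mb r_b(\mb q).
\end{equation}

Identify $\mc N_b(\hat\bH)$ with $\R^{d_b}$ through a common orthonormal basis. For $\mb u_b\in\mc N_b(\hat\bH)$ let
\begin{equation}\label{eq:phi2}
\Psi_b(\mb u)=\mb r_b(\mb q(\mb u)),\qquad \mb q(\mb u)=2\eta\mb 1-\textstyle\sum_m\mb u_m .
\end{equation}
As $\eta\le\epsilon$, we have $|\Psi(\mb 0)|_\infty\le C_1\epsilon$ for some constant $C_1\ge1$. On the cube of radius $4C_1\epsilon$, the map $\Psi$ is $C\Delta$-Lipschitz. For small $\Delta$ it therefore maps the cube of radius $2C_1\epsilon$ into itself and has a fixed point $\mb u^\star$ there. Apply Lemma~\ref{lem:quant} with $n_b=d_b$, $\mb u^0=\mb 0$, $\kappa=C\Delta$, $\alpha=2C_1\epsilon$ and $\alpha'=c\eta$, and transmit using $\mb q(\mb u)$. By \eqref{eq:total},
\begin{equation}
\mb x-\bsig-2\eta\mb 1=\textstyle\sum_b(\Psi_b(\mb u)-\mb u_b)=O(|\mb u-\mb u^\star|_\infty).
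\end{equation}
For small enough $c$, every entry of $\mb x-\bsig$ lies in $[\eta,3\eta]$, so \eqref{eq:sinr} holds. The beam-formers are within $O(\epsilon)$ of $\bW^\star$. By Lemma~\ref{lem:growth}(b), the excess power is $O(\epsilon^2+\eta)=O(\eta)$.

Each application of Lemma~\ref{lem:quant} takes $O(1+\log(a/\eta)/\log(1/\Delta))$ rounds, which gives \eqref{eq:slotbits}. Step~\ref{step:repair} takes one round if $\alpha'\ge2\kappa\alpha$, which holds for $\eta\ge C\epsilon\Delta$. It requires no message if all $d_b=0$.
\end{proof}

For the converse, fix $b$ and an interior point $\bar\bH$ of $\mc H$. Let $\mc B_\delta$ be the set of channels with $\|\bH_b-\bar\bH_b\|\le\delta$ and $\bH_m=\bar\bH_m$ for $m\ne b$. It is a ball of real dimension $2N_bK_b$, contained in $\mc H$ for small $\delta$.

\begin{lemma}\label{lem:volume}
Fix any beam-formers $\bW_m$, $m\ne b$. Let $\mc S$ be the set of $\bH\in\mc B_\delta$ for which some $\bW_b$ completes them to an $\eta$-optimal $\bW$. For sufficiently small $\delta$ and $\eta$,
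\begin{equation}\label{eq:vol1}
\vol\mc S\le C(\eta/\delta)^{d_b}\vol\mc B_\delta .
\end{equation}
If cell $b$ is covered, then also
\begin{equation}\label{eq:vol2}
\vol\mc S\le C(\eta/\delta)^{d_b}(\sqrt\eta/\delta)^{K_b-d_b}\vol\mc B_\delta .
\end{equation}
The constants do not depend on the $\bW_m$.
\end{lemma}

\begin{proof}
The set $\mc S$ is compact, and we may assume it is non-empty. Let $\mb y=\bsig-\sum_{m\ne b}\mb x_m(\bW_m,\bar\bH_m)$, which does not depend on $\bH\in\mc B_\delta$. Take $\bH\in\mc S$ with completion $\bW_b$, and rotate phases as in Lemma~\ref{lem:growth}(a). This does not change any $\mb x_m$. We have $\mb x_b(\bW_b,\bH_b)-\mb y=O(\eta)$ and $\bW_b-\bW_b^\star(\bH)=O(\sqrt\eta)$. A Taylor expansion in $\bW_b$ gives
\[
\mb x_b^\star(\bH)-\mb y=-\mb J_b(\bH)\big(\bW_b-\bW_b^\star(\bH)\big)+O(\eta).
\]
Let $\bPi^\perp(\bH)$ be the orthogonal projector onto $\mc N_b(\bH)$. It follows that, on $\mc S$,
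\begin{equation}\label{eq:twoscale}
\mb x_b^\star-\mb y=O(\sqrt\eta),\qquad \bPi^\perp(\mb x_b^\star-\mb y)=O(\eta).
\end{equation}

We next show that, if cell $b$ is covered,
\begin{equation}\label{eq:pinned}
\mb z^\star(\bH)-\mb z^\star(\bH')=O(\sqrt\eta)\quad\text{for }\bH,\bH'\in\mc S .
\end{equation}
For the budgets of base station $b$ this is contained in \eqref{eq:twoscale}. For $m\ne b$, both $\bW_m^\star(\bH)$ and $\bW_m^\star(\bH')$ are within $O(\sqrt\eta)$ of $\bW_m$ up to phases, which settles the other budgets. Now let $\bl=\bl^\star(\bH)$, $\bl'=\bl^\star(\bH')$ and $k\in\mc U(m)$ with $m\ne b$. The function $\mb Z_k(\cdot)$ is the same for both channels. By \eqref{eq:quad}, block $k$ of $\mb J_m(\bH)^T(\bl-\bl')$ equals
\[
2\big(\mb Z_k(\bl')-\mb Z_k(\bl)\big)\mb w_k^\star(\bH)=2\mb Z_k(\bl')\mb w_k^\star(\bH).
\]
This is $O(\sqrt\eta)$, since $\mb Z_k(\bl')\mb w_k^\star(\bH')=\mb 0$. By (A3), $\bl-\bl'=O(\sqrt\eta)$, and \eqref{eq:pinned} follows.

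It remains to show that these restrictions are independent. Let the columns of $\mb N$ be an orthonormal basis of $\mc N_b(\bar\bH)$, and define
\[
\mb g(\bH)=\mb N^T\bPi^\perp(\bH)\big(\mb x_b^\star(\bH)-\mb y\big)\in\R^{d_b}.
\]
Since $\mc S$ is non-empty, $\mb x_b^\star-\mb y=O(\delta+\sqrt\eta)$ on all of $\mc B_\delta$. The derivative of $\mb g$ with respect to $\bH_b$ is therefore $\mb L_1+O(\delta+\sqrt\eta)$, where $\mb L_1=\mb N^T\partial\mb x_b^\star/\partial\bH_b$ at $\bar\bH$. As $\mb N^T\mb J_b(\bar\bH)=\mb 0$, we may compute $\mb L_1$ with the beam-formers held fixed. Scaling $\mb h_{bj}$ by $1+t$ then multiplies $x_{bj}$ by $(1+t)^2$ and changes no other entry. Moreover $x_{bj}^\star\ne0$ for all $j\in\mc K(b)$, by (A2) and because $x_{bj}^\star\ge\sigma_j^2$ for $j\in\mc U(b)$. Hence $\mb L_1$ has rank $d_b$.

Suppose that cell $b$ is covered. By (A2), we can select $K_b-d_b$ entries of $\mb z^\star$ whose gradients at $\bar\bH$, together with the rows of $\mb L_1$, are linearly independent. Complete these to a basis with real coordinates of $\bH_b$. Let $\Gamma$ be the map on $\mc B_\delta$ consisting of $\mb g$, the selected entries and the selected coordinates. Its derivative is within $O(\delta+\sqrt\eta)$ of an invertible matrix that does not depend on $\mb y$. As $\mc B_\delta$ is convex, $\Gamma$ is injective and its Jacobian determinant is bounded away from zero. Thus $\vol\mc S\le C\vol\Gamma(\mc S)$.

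By \eqref{eq:twoscale} and \eqref{eq:pinned}, $\Gamma(\mc S)$ lies in a box with $d_b$ sides of length $O(\eta)$, with $K_b-d_b$ sides of length $O(\sqrt\eta)$, and with all other sides of length $2\delta$. This proves \eqref{eq:vol2}. Completing $\mb g$ with coordinates only proves \eqref{eq:vol1} for any cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Each base station rounds the real and imaginary parts of its channels down to multiples of $\delta$. Each rounded value moves by at most one step per slot, so $O(1)$ bits per slot keep all of them known to everyone. Let $\hat\bH$ be the rounded channel of the previous slot and let $\mb z^0=\mb z^\star(\hat\bH)$. Apply Lemma~\ref{lem:slot} with $a=\Delta=C\delta$, with $\eta'=\min\{c\eta,\delta\}$ in place of $\eta$, and with $\epsilon=\min\{a,\sqrt{\eta'}\}$. For small $c$ the output is $\eta$-optimal. The first two terms of \eqref{eq:slotbits} equal
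\[
d_b\log\frac a{\eta'}+(K_b-d_b)\log^+\frac a{\sqrt{\eta'}}\le R_b^\star(\delta,\eta)+C,
\]
and the other terms are $O(1+\ell/\log(1/\delta))$. If $\eta/\delta^2$ is large enough, then $\epsilon=a$ and one round suffices. The rounded channels, which are needed only in the next slot, can be sent in that same round.

To obtain the term $\sqrt\ell$ we may assume $\ell\ge1$. Each base station first sends its current rounded channel and $\lceil\sqrt\ell\rceil$ further binary digits of each real coordinate. We can then take $a=\Delta=C\delta2^{-\sqrt\ell}$, which is at least $\eta'$. Now $\log(1/\Delta)\ge\sqrt\ell$, so the last term of \eqref{eq:slotbits} is $O(\sqrt\ell)$. The better of the two algorithms satisfies \eqref{eq:upper}.

(b) Fix a past that ends in $\bH^{[i-1]}=\bar\bH$, and let $\bH^{[i]}$ range over $\mc B_\delta$. The other base stations then have fixed inputs. The exchange in slot $i$ can branch only when base station $b$ sends a bit, so it has at most $2^{R_b}$ outcomes. Each outcome determines $(\bW_m)_{m\ne b}$. Hence $\mc B_\delta$ is the union of at most $2^{R_b}$ sets $\mc S$ as in Lemma~\ref{lem:volume}. Each has relative volume at most $C2^{-R_b^\star}$. This is trivial for $\eta\ge\delta$, and follows from \eqref{eq:vol1} for $\delta^2\le\eta<\delta$ and from \eqref{eq:vol2} for $\eta<\delta^2$. This gives \eqref{eq:lower}.
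\end{proof}

The proof of (b) remains valid if all past channels are revealed to everyone at no cost. It also shows that, for $\bH^{[i]}$ uniform on $\mc B_\delta$, the output is $\eta$-optimal with probability at most $C2^{R_b-R_b^\star}$. By conditioning on the random seed, the same bound holds for randomized algorithms. Allowing a fixed outage probability thus saves only a constant number of bits.

The exchange of coarse CSI in (a) can be made rare. Refresh $\hat\bH$ with $O(1)$ bits once every $\lceil\delta^{-1/2}\rceil$ slots, so that $\Delta=C\sqrt\delta$. Use $\epsilon=\min\{\delta,\sqrt{\eta'}\}$, and let $\mb z^0$ be the $\mb z$ of the previous slot, so that $a=C\delta$. Lemma~\ref{lem:slot} still gives the rates $R_b^\star+O(1+\ell/\log(1/\delta))$.

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Once every $T$ slots, each base station sends the change in its channels rounded to multiples of $T\delta$. This takes $O(1)$ bits and provides, in every slot, a common $\hat\bH$ with error $O(T\delta)$. Let $\Delta=CT\delta$. The beam-formers $(1+C'\Delta)\bW^\star(\hat\bH)$ are feasible for a large enough constant $C'$, and their excess power is $O(\Delta)$. If all $d_b=0$, apply Lemma~\ref{lem:slot} with $\mb z^0=\mb z^\star(\hat\bH)$, $\epsilon=a=\Delta$ and $\eta=\Delta^2$. It gives excess power $O(\Delta^2)$ with no further messages.

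Conversely, let the channel equal $\bar\bH$ up to slot $i-T$, and then move in $T$ equal steps to an arbitrary point of $\mc B_{T\delta}$. In slot $i$ the beam-formers of the base stations $m\ne b$ do not depend on that point. Hence $\mc S=\mc B_{T\delta}$ in Lemma~\ref{lem:volume}, where we may assume that $\eta$ is small. If $d_b>0$, then \eqref{eq:vol1} gives $\eta\ge cT\delta$. If all $d_m=0$, then cell $b$ is covered and \eqref{eq:vol2} gives $\eta\ge cT^2\delta^2$.
\end{proof}

The same rank condition provides the guarantee for the projection step that is missing in \cite{MJ}. With $\mb s$ equal to the squared ADMM consistency variables, that step asks each base station to solve
\begin{equation}\label{eq:projection}
\min_{\bW_b}\ \|\bW_b\|^2\quad\text{s.t.}\quad\mb x_b(\bW_b,\bH_b)\ge\mb y_b(\mb s).
\end{equation}

\begin{corollary}\label{cor:projection}
Let all $d_b=0$ and $\bH\in\mc H$. If $\|\mb s-\mb s^\star(\bH)\|\le c$, then all problems \eqref{eq:projection} are feasible, and their solutions are jointly $C\|\mb s-\mb s^\star(\bH)\|^2$-optimal.
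\end{corollary}

\begin{proof}
Each $\mb J_b$ maps onto $\R^{\mc K(b)}$. Hence there are $\bW_b=\bW_b^\star+O(\|\mb s-\mb s^\star\|)$ with $\mb x_b=\mb y_b(\mb s)$. They give $\mb x=\bsig$, so Lemma~\ref{lem:growth}(b) bounds their excess power. The minimizers of \eqref{eq:projection} use no more power and satisfy $\mb x\ge\bsig$.
\end{proof}

By \cite[Lemma~2]{MJ}, the ADMM consistency variables eventually stay within any prescribed distance of their optimal values if $\delta$ is small enough. When all $d_b=0$, ADMM followed by \eqref{eq:projection} therefore eventually meets every SINR target, with no exchange of CSI.

\section{Rank analysis}\label{sec:rank}

We now construct a set $\mc G$ on which (A1)--(A3) hold. The difficulty is that $\mb J_b$ is evaluated at $\bW_b^\star$, which depends implicitly on all channels in the network. We remove this dependence by using the prices as coordinates.

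For positive $\bl$, let $\boldsymbol\Lambda_b=\diag(\lambda_j)_{j\in\mc K(b)}$ and
\begin{equation}\label{eq:F}
\mb F_b\triangleq\mb A_b^{-1/2}\bH_b\boldsymbol\Lambda_b^{1/2},
\end{equation}
with columns $\mb f_{bj}$. Then $\mb I-\mb F_b\mb F_b^H=\mb A_b^{-1}$. For fixed $\bl$, the map $\bH_b\mapsto\mb F_b$ is thus a diffeomorphism onto the matrices of spectral norm less than one, with inverse
\begin{equation}\label{eq:inverse}
\bH_b=(\mb I-\mb F_b\mb F_b^H)^{-1/2}\mb F_b\boldsymbol\Lambda_b^{-1/2}.
\end{equation}
For $k\in\mc U(b)$ and $j\in\mc K(b)$ we have
\begin{equation}\label{eq:inF}
\phi_k=\|\mb f_{bk}\|^2-\beta_k,\qquad|\mb h_{bj}^H\mb v_k|^2=\frac{|\mb f_{bj}^H\mb f_{bk}|^2}{\lambda_j\lambda_k}.
\end{equation}
We call the columns indexed by $\mc U(b)$ the \emph{own} columns of $\mb F_b$, and the others its \emph{foreign} columns.

Let $\mc M$ be the manifold of tuples $(\bl,\mb F_1,\dots,\mb F_B)$ in which $\bl$ is positive, each $\mb F_b$ has spectral norm less than one, and $\|\mb f_{bk}\|^2=\beta_k$ for $k\in\mc U(b)$. By Lemma~\ref{lem:duality}, every $\bH\in\mc F$ is the image under \eqref{eq:inverse} of a point of $\mc M$ with $\bl=\bl^\star(\bH)$. The $K$ prices make up for the $K$ norm constraints, so $\mc M$ has the same dimension as the space of channels. The smooth map \eqref{eq:inverse} therefore takes null sets to null sets. It is thus enough to verify a property for almost every choice of own columns on their spheres and, given these, for almost every choice of foreign columns.

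\begin{lemma}\label{lem:generic}
There is an open set $\mc G\subset\mc F$, with $\mc F\setminus\mc G$ of measure zero, on which (A1) and (A3) hold and $s_{bj}^\star>0$ for all $b$ and $j\in\mc L(b)$.
\end{lemma}

\begin{proof}
Call $\mb F_b$ \emph{regular} if its own columns span a space of dimension $\min\{N_b,U_b\}$ and $\mb f_{bj}^H\mb f_{bk}\ne0$ for all $j\in\mc K(b)$, $k\in\mc U(b)$. Regularity is an open condition that holds almost everywhere. By \eqref{eq:inF} it implies $s_{bj}^\star>0$ for $j\in\mc L(b)$.

By \eqref{eq:quad}, $\bmu^T\mb J_b=\mb 0$ holds if and only if $(\mb Z_k(\bmu)-\mb I)\mb v_k=\mb 0$ for all $k\in\mc U(b)$. Put $\nu_j=\mu_j/\lambda_j^\star$ and multiply this equation by $(\lambda_k^\star)^{1/2}\mb A_b^{-1/2}$. Since $\|\mb f_{bk}\|^2=\beta_k$, it becomes
\begin{equation}\label{eq:eigen}
\Big(\sum_{j\in\mc K(b)}\nu_j\mb f_{bj}\mb f_{bj}^H\Big)\mb f_{bk}=\nu_k\mb f_{bk},\quad k\in\mc U(b).
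\end{equation}
The own columns are thus eigenvectors of one Hermitian matrix. If $\mb F_b$ is regular, no two of them are orthogonal, so their eigenvalues $\nu_k$ have a common value $\omega_b$.

Let $\bTh_b$ be the orthogonal projector onto the span of the own columns, and define
\begin{align*}
\mb Y_{b0}&=\Big(\mb I-\sum_{k\in\mc U(b)}\mb f_{bk}\mb f_{bk}^H\Big)\bTh_b,\\
\mb Y_{bj}&=\mb f_{bj}\mb f_{bj}^H\bTh_b,\qquad j\in\mc L(b).
\end{align*}
For regular $\mb F_b$, \eqref{eq:eigen} is equivalent to
\begin{equation}\label{eq:relation}
\nu_k=\omega_b\ \ \forall k\in\mc U(b),\qquad\sum_{j\in\mc L(b)}\nu_j\mb Y_{bj}=\omega_b\mb Y_{b0}.
\end{equation}
Hence $\dim\mc N_b$ is the number of independent real linear relations among these $L_b+1$ matrices. They lie in the real space $\mc V_b=\{\mb X\bTh_b:\mb X=\mb X^H\}$. The Hermitian matrices with $\mb X\bTh_b=\mb 0$ form a space of dimension $([N_b-U_b]^+)^2$, so $\dim\mc V_b=D_b$. It follows that $\dim\mc N_b\ge d_b$ whenever $\mb F_b$ is regular.

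Fix the own columns. They form a matrix of spectral norm less than one, so $\mb Y_{b0}\ne\mb 0$. The matrices $\mb f\mb f^H\bTh_b$, $\mb f\in\mathbb C^{N_b}$, span $\mc V_b$. For any proper subspace of $\mc V_b$, the vectors $\mb f$ for which $\mb f\mb f^H\bTh_b$ lies in that subspace are therefore zeros of a non-zero real polynomial, and form a null set. Choose the foreign columns one at a time. For almost every choice, each new $\mb Y_{bj}$ enlarges the span of the earlier matrices until that span is $\mc V_b$. The final span has dimension $\min\{L_b+1,D_b\}$. Thus $\dim\mc N_b=d_b$ almost everywhere.

Now let cell $b$ be covered, and fix the own columns of all base stations. For regular $\mb F_m$, (A3) states that the relations \eqref{eq:relation} of the base stations $m\ne b$ force $\boldsymbol\nu=\mb 0$. These relations form a linear system in the unknowns $(\omega_m)_{m\ne b}$ and $(\nu_k)_{k\in\mc U(b)}$. Its coefficients are polynomials in the real coordinates of the foreign columns. If the system has only the trivial solution for one choice of foreign columns, then some maximal minor is a non-zero polynomial, and the same is true for almost every choice. That one choice need not be regular or respect the norm bound.

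Let $\mc I_m\subset\mc U(b)\cap\mc L(m)$ be the set of users assigned to base station $m$, so that $|\mc I_m|<D_m$. As above, choose $\mb f_{mj}$, $j\in\mc I_m$, such that $\mb Y_{m0}$ and the corresponding $\mb Y_{mj}$ are linearly independent. Set the other foreign columns of $\mb F_m$ to zero. Relation $m$ then forces $\omega_m=0$ and $\nu_j=0$ for $j\in\mc I_m$. The sets $\mc I_m$ cover $\mc U(b)$, so all unknowns vanish. Hence (A3) holds almost everywhere.

Let $\mc G$ be the set of $\bH\in\mc F$ at which, for all $b$, the matrix $\mb F_b$ is regular, $\mb J_b$ has rank at least $K_b-d_b$, and (A3) holds. These conditions are open and hold almost everywhere. Since regularity gives $\dim\mc N_b\ge d_b$, they imply (A1).
\end{proof}

\begin{lemma}\label{lem:submersion}
On $\mc G$, the derivative $\partial\mb z^\star/\partial\bH_b$ has rank $K_b$.
\end{lemma}

\begin{proof}
Differentiating $\mb e(\mb z^\star(\bH),\bH)=\mb 0$ gives $\partial\mb z^\star/\partial\bH_b=-\mb Q^{-1}\partial\mb e/\partial\bH_b$. Only the $K_b$ entries of $\mb e_b$ depend on $\bH_b$. It therefore suffices to show that, for fixed $\mb z$, the derivative of $\mb e_b$ is onto. Since $\bl$ is fixed, we may use $\mb F_b$ as the variable.

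Scale the column $\mb f_{bj}$ by $1+t$, and read off the effect from \eqref{eq:inF}. If $j\in\mc L(b)$, neither the $\phi_k$ nor the local powers change. Only $e_{bj}$ changes, at rate $-2s_{bj}^\star\ne0$. If $j\in\mc U(b)$, then $\phi_j$ changes at rate $2\beta_j\ne0$ and the other $\phi_k$ do not change. These $K_b$ directions give a triangular matrix with non-zero diagonal.
\end{proof}

Lemmas~\ref{lem:generic} and~\ref{lem:submersion} establish (A1)--(A3). This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:delay} and of Corollary~\ref{cor:projection}.

\section{Numerical examples}\label{sec:examples}

We evaluate the formulas for $B$ mutually interfering cells, each with $N_T\ge2$ antennas and $U\le N_T$ users. All cells are then covered. The set $\mc F$ is non-empty for any targets, since it contains the channels with orthogonal non-zero own links and sufficiently weak cross links. Here $K=BU$, and \eqref{eq:d} becomes
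\begin{equation}
d=[U(B+U-1-2N_T)+1]^+ .
\end{equation}
Thus $d=0$ if and only if $2N_T\ge B+U$.

\begin{table}[h]
\centering
\caption{The integer $d$, the factor in front of $\log(1/\eta)$ in \eqref{eq:static}, and the number of real channel coefficients per base station}
\label{tab:examples}
\begin{tabular}{ccc|cccc}
$B$&$U$&$N_T$&$K$&$d$&$(K+d)/2$&$2N_TK$\\\hline
2&2&4&4&0&2&32\\
7&4&4&28&9&18.5&224\\
7&4&5&28&1&14.5&280\\
7&4&6&28&0&14&336\\
19&10&14&190&1&95.5&5320\\
19&10&15&190&0&95&5700
\end{tabular}
\end{table}

The first row of Table~\ref{tab:examples} is the network simulated in \cite{MJ}, to which Corollary~\ref{cor:projection} applies. The next three rows show the threshold for seven cells. To keep the excess power of order $\delta^2$, each base station must send $9\log(1/\delta)+O(1)$ bits per slot with four antennas, $\log(1/\delta)+O(1)$ bits with five, and $O(1)$ bits with six. With six antennas the bits may also arrive a fixed number of slots late. With five, no amount of delayed signaling brings the excess power below order $\delta$. Zero forcing in this network would require 28 antennas.

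\section{Conclusions}\label{sec:conclusions}

We have characterized the back-haul rates needed to track the minimum power beam-formers while meeting all SINR targets in every slot. The leading terms for a base station depend on the network only through its number of antennas and the numbers of users it serves and disturbs. The inequalities $L_b<D_b$ decide whether back-haul delay costs power to first or to second order. They also guarantee that the projection step of ADMM succeeds near the optimum.

The exact rate remains open for an uncovered cell when $\eta<\delta^2$. Some condition is needed in that range. If all $N_b=1$, then $\mb Z_k=0$ in \eqref{eq:gap}, step~\ref{step:prices} of Algorithm~\ref{alg:slot} can be omitted, and the second term of \eqref{eq:rate} disappears. It would also be useful to bound the additive constants in terms of the size of the network and the distance to infeasibility.

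\appendices
\section{}\label{app:duality}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
For $\bH\in\mc F$ an optimal $\bW$ exists, since the feasible set is closed and the objective is coercive. The derivative of $\mb x$ in the direction $\bW$ is $2\mb x>\mb 0$, so the Mangasarian--Fromovitz constraint qualification holds. By the Karush--Kuhn--Tucker conditions and \eqref{eq:quad}, there is a $\bl\ge\mb 0$ with $\mb Z_k(\bl)\mb w_k=\mb 0$ for all $k$. With $b=b(k)$ this reads
\[
\mb w_k=\beta_k^{-1}\lambda_k(\mb h_{bk}^H\mb w_k)\mb v_k .
\]
Feasibility implies $\mb h_{bk}^H\mb w_k\ne0$. Multiplying by $\mb h_{bk}^H$ therefore gives $\phi_k=0$, and in particular $\lambda_k>0$.

Conversely, let $\bH$ be any channel and let $\bl$ be a positive solution of $\phi_1=\dots=\phi_K=0$. Then $\mb v_k\ne\mb 0$ and $\mb Z_k\mb v_k=\mb 0$. The matrix $\mb Z_k$ is obtained from $\mb A_b\succeq\mb I$ by subtracting a matrix of rank one, so at most one of its eigenvalues is below one. This proves the first item.

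From the definition of $\mb M$, for all $\bmu$,
\begin{equation}\label{eq:Mt}
\mb v_k^H\mb Z_k(\bmu)\mb v_k=\|\mb v_k\|^2-(\mb M^T\bmu)_k .
\end{equation}
Thus $\mb M^T\bl>\mb 0$. A matrix with non-positive off-diagonal entries that satisfies $\mb M^T\bl>\mb 0$ for a positive $\bl$ is a non-singular M-matrix. Its inverse is entrywise non-negative and its principal submatrices are invertible \cite[Ch.~6]{BP}. This proves the second item.

Summing \eqref{eq:quad} over $b$ gives
\begin{equation}\label{eq:gap2}
\|\bW\|^2-\bl^T\bsig=\sum_k\mb w_k^H\mb Z_k\mb w_k+\bl^T(\mb x-\bsig).
\end{equation}
The right hand side is non-negative for feasible $\bW$. It vanishes at $\bW^\star$, for which $\mb x=\bsig$. Hence $\bH\in\mc F$, $\bW^\star$ is optimal and $P^\star=\bl^T\bsig$, which proves the third item.

If $\bl'$ is another positive solution, then also $P^\star=\bl'^T\bsig$. Applying \eqref{eq:gap2} with $\bl'$ to $\bW^\star$ gives $\mb v_k^H\mb Z_k(\bl')\mb v_k=0$ for all $k$. By \eqref{eq:Mt}, $\mb M^T\bl'=\mb M^T\bl$, so $\bl'=\bl$.

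Finally, at the solution,
\[
\frac{\partial\phi_k}{\partial\lambda_j}=1_{\{j=k\}}\mb h_{bk}^H\mb v_k-\lambda_k|\mb h_{bj}^H\mb v_k|^2=\lambda_kM_{jk}.
\]
This Jacobian is invertible. By the implicit function theorem the positive solution extends smoothly to nearby channels, and these channels are feasible by the argument above.
\end{proof}

\section{}\label{app:growth}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
(a) All terms on the right of \eqref{eq:gap} are non-negative, so each is at most $\eta$. On a compact set the prices are bounded away from zero, which gives $\mb x-\bsig=O(\eta)$. After a phase rotation, write $\mb w_k=\sqrt{p_k}\mb v_k+\mb w_k^\perp$ with $p_k\ge0$ and $\mb w_k^\perp$ orthogonal to $\mb v_k$. The first item of Lemma~\ref{lem:duality} gives $\|\mb w_k^\perp\|^2\le\eta$. Since $\bW$ is bounded, $\mb M\mb p=\mb x+O(\sqrt\eta)=\bsig+O(\sqrt\eta)$, and so $\mb p=\mb p^\star+O(\sqrt\eta)$. The entries of $\mb p^\star$ are bounded away from zero. Hence $\sqrt{p_k}=\sqrt{p_k^\star}+O(\sqrt\eta)$, and the claim follows.

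(b) Since $\mb Z_k\mb w_k^\star=\mb 0$, we may replace $\mb w_k$ by $\mb w_k-\mb w_k^\star$ in the first sum of \eqref{eq:gap}. The matrices $\mb Z_k$ and the prices are bounded on a compact set.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Rashid} F.~Rashid-Farrokhi, K.~J.~R. Liu, and L.~Tassiulas, ``Transmit beamforming and power control for cellular wireless systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~16, no.~8, 1998.
\bibitem{Wiesel} A.~Wiesel, Y.~C. Eldar, and S.~Shamai, ``Linear precoding via conic optimization for fixed MIMO receivers,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~1, 2006.
\bibitem{Dahrouj} H.~Dahrouj and W.~Yu, ``Coordinated beamforming for the multicell multi-antenna wireless system,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~5, 2010.
\bibitem{Tolli} A.~T\"olli, H.~Pennanen, and P.~Komulainen, ``Decentralized minimum power multi-cell beamforming with limited backhaul signaling,'' \emph{IEEE Trans. Wireless Commun.}, vol.~10, no.~2, 2011.
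\bibitem{Pennanen} H.~Pennanen, A.~T\"olli, and M.~Latva-aho, ``Decentralized coordinated downlink beamforming via primal decomposition,'' \emph{IEEE Signal Process. Lett.}, vol.~18, no.~11, 2011.
\bibitem{Shen} C.~Shen, T.-H. Chang, K.-Y. Wang, Z.~Qiu, and C.-Y. Chi, ``Distributed robust multicell coordinated beamforming with imperfect CSI: An ADMM approach,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~6, 2012.
\bibitem{MJ} M.~Maros and J.~Jald\'en, ``ADMM for distributed dynamic beam-forming,'' arXiv:1609.02784, 2016.
\bibitem{Lakshmi} S.~Lakshminarayana, M.~Assaad, and M.~Debbah, ``Coordinated multi-cell beamforming for massive MIMO: A random matrix approach,'' arXiv:1504.00434, 2015.
\bibitem{Asghari} H.~Asgharimoghaddam, A.~T\"olli, L.~Sanguinetti, and M.~Debbah, ``Decentralizing multicell beamforming via deterministic equivalents,'' arXiv:1811.10371, 2018.
\bibitem{Liu} C.~Liu, X.~Tan, X.~Wu, D.~V. Dimarogonas, and K.~H. Johansson, ``Achieving violation-free distributed optimization under coupling constraints,'' arXiv:2404.07609, 2024.
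\bibitem{Jindal} N.~Jindal, ``MIMO broadcast channels with finite-rate feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~11, 2006.
\bibitem{deKerret} P.~de~Kerret and D.~Gesbert, ``Towards optimal CSI allocation in multicell MIMO channels,'' arXiv:1110.6778, 2011.
\bibitem{Yi} X.~Yi, P.~de~Kerret, and D.~Gesbert, ``The DoF of network MIMO with backhaul delays,'' arXiv:1210.5470, 2012.
\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, no.~3, 1987.
\bibitem{AK} D.~Alistarh and J.~H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{LKH} C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized gradient methods,'' arXiv:2002.02508, 2020.
\bibitem{Magnusson} S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
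\bibitem{NS} N.~Nisan and I.~Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{J. Econ. Theory}, vol.~129, no.~1, 2006.
\bibitem{BCT} G.~Bresler, D.~Cartwright, and D.~Tse, ``Feasibility of interference alignment for the MIMO interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.
\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia, PA: SIAM, 1994.
\end{thebibliography}

\end{document}
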